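\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\Omega_{\mathrm{loc}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title[The distance between Wasserstein balls]{The distance between Wasserstein balls and the stability of stochastic control under model uncertainty}
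\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the Hausdorff distance between two Wasserstein balls of order $q\ge2$ in $\R^d$, up to constants that depend only on $q$. It is governed by a weak transport cost between the centres which charges drift linearly but small martingale noise only quadratically. Equivalently, the balls distinguish their centres exactly as well as Lipschitz semiconvex functions do. The formula covers unequal radii and all distances from total variation to $W_1$. It yields a necessary and sufficient criterion for the stability condition in the dynamic programming principle of Neufeld and Sester. The criterion does not depend on $q$, and it admits reference kernels that are only $\frac12$-H\"older continuous. We also obtain two-sided total variation bounds for the ambiguity sets on path space.

As an application, we learn a $T$-period robust control problem with an arbitrary bounded utility from $N$ samples. For radius $\eps$ and $d\ge5$, the minimax regret is of order $\min\{1,T(N\eps^d)^{-2/d}\}$ for balls of order two, against $\min\{1,T(N\eps^d)^{-1/d}\}$ for balls of order one.
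\end{abstract}

\maketitle

\section{Introduction}

An agent who distrusts her forecast of the next observation may protect herself against all laws in a Wasserstein ball around it; see, e.g., \cite{BM,GK,MEK}. Over several periods the forecast changes with the observed path, and the ball moves with it. The regularity of her value function then depends on how fast the ball moves.

Neufeld and Sester \cite{NS} made this the basis of a dynamic programming principle for non-concave utilities. Their stability condition \cite[Assumption~2.4(iii)]{NS} requires the one-step ambiguity sets to be Lipschitz continuous in the path, in the Hausdorff distance induced by $W_1$. They verify it for $W_q$-balls in a convex state space whose radius is Lipschitz and whose centre is Lipschitz in $W_q$. Their argument shows that a ball moves no faster than its centre and radius do. This leaves a basic question open:
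\begin{center}
\emph{How far apart are two Wasserstein balls?}
\end{center}

The goal of this paper is to answer it. For $q=1$ the answer is the expected one, namely the distance of the centres plus the difference of the radii (Proposition~\ref{prop:one}). For $q\ge2$ the balls can be much closer than their centres. We prove in Theorem~\ref{thm:main} that, for balls in $\R^d$ with centres $\mu,\nu$ and radii $\eps\ge\delta$, the Hausdorff distance induced by $W_1$ is comparable to
\[
(\eps-\delta)+\sup\Big\{\Big|\int g\,d(\mu-\nu)\Big|\ :\ g\text{ is $1$-Lipschitz and }g+\tfrac{1}{2\eps}|\cdot|^2\text{ is convex}\Big\}.
\]
The constants do not depend on the dimension. Analogous formulas hold in total variation and for every H\"older exponent, and each has a primal form in terms of couplings. The main difficulty is the lower bound. The worst-case expectation over a ball involves a Lagrange multiplier that depends on the integrand, so it is not clear that a given semiconvex function is seen by the ball at all. We force it to be seen by superimposing it on a periodic function that exhausts the transport budget.

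The paper is organized as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} contains the distance formula and the characterization of the stability condition. Section~\ref{sec:path} passes to path space, and Section~\ref{sec:lit} discusses related work. In Section~\ref{sec:app} we derive minimax rates for learning the robust problem. All proofs are collected in Section~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Let $\Om\subseteq\R^d$ be non-empty and closed, let $|\cdot|$ be the Euclidean norm, and write $\mu g:=\int g\,d\mu$. For real $q\ge1$, let $\mathcal M_1^q$ be the set of probability measures on $\Om$ with finite $q$-th moment, and put
\[
\B_\eps(\mu):=\{P\in\mathcal M_1^q: W_q(P,\mu)\le\eps\}.
\]
These balls are convex and weakly compact \cite{YKW}. For $q>1$ they are compact in $W_1$, as their $q$-th moments are bounded.

For $\alpha\in[0,1]$, with the convention $0^0:=0$, we set
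\[
\dd_\alpha(P,Q):=\min_{X\sim P,\,Y\sim Q}\E|X-Y|^\alpha,\qquad [f]_\alpha:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\alpha}.
\]
Thus $\dd_1=W_1$, and $\dd_0$ is the total variation distance. The Hausdorff distance induced by $\dd_\alpha$ is denoted by $\HH_\alpha$. If $q>1$ or $\alpha=0$, Kantorovich duality and the minimax theorem give, for any two balls,
\begin{equation}\label{eq:support}
\HH_\alpha(\B,\B')=\sup\Big\{\big|\sup_{P\in\B}Pf-\sup_{P\in\B'}Pf\big|\ :\ f\in C(\Om),\ [f]_\alpha\le1\Big\}.
\end{equation}
So $\HH_\alpha$ is the largest difference of worst-case expectations over all $\alpha$-H\"older utilities.

We use the control problem of \cite{NS}. Fix a horizon $T$ and let $\Omega^t:=(\Om)^t$, where $\Omega^0$ is a single point. On $\Omega^t$ we use the distance $\varrho(\omega,\widetilde\omega):=\sum_i|\omega_i-\widetilde\omega_i|$. A \emph{reference model} consists of Borel maps $\widehat\PP_t:\Omega^t\to\mathcal M_1^q$ and $\eps_t:\Omega^t\to[0,\infty)$ for $t=0,\dots,T-1$. It defines
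\[
\cP_t(\omega):=\B_{\eps_t(\omega)}\big(\widehat\PP_t(\omega)\big),\qquad
\fP:=\{\PP_0\otimes\dots\otimes\PP_{T-1}:\ \PP_t\text{ Borel},\ \PP_t(\cdot)\in\cP_t(\cdot)\}.
\]
Given a set $\mathfrak A$ of adapted Borel controls and a Borel utility $\Psi$ of the path and the actions, the agent's problem is
\[
\V:=\sup_{\mathbf a\in\mathfrak A}\V(\mathbf a),\qquad \V(\mathbf a):=\inf_{\PP\in\fP}\E_\PP[\Psi(\cdot,\mathbf a)].
\]
For our balls, the stability condition of \cite{NS} reads
\begin{equation}\label{eq:S}\tag{S}
\HH_1\big(\cP_t(\omega),\cP_t(\widetilde\omega)\big)\le L\,\varrho(\omega,\widetilde\omega)\quad\text{for some $L$ and all }\omega,\widetilde\omega\in\Omega^t.
\end{equation}

\section{The distance between two Wasserstein balls}\label{sec:main}

\subsection{The distance formula}
A function $g$ is \emph{$K$-semiconvex} if $g+\frac K2|\cdot|^2$ is convex. Let $\G_\alpha$ be the set of $1$-semiconvex $g:\R^d\to\R$ with $[g]_1\le1$ and $[g]_\alpha\le1$. Note that $\G_0\subseteq\G_\alpha\subseteq\G_1$. For $\eps>0$ define
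\begin{align*}
\cS_{\alpha,\eps}(\mu,\nu)&:=\sup_{g\in\G_\alpha}\Big|\int g(x/\eps)\,(\mu-\nu)(dx)\Big|,\\
\cT_{\alpha,\eps}(\mu,\nu)&:=\inf_{X\sim\mu,\,Y\sim\nu}\E\Big[\big|\E[D\one_{\{|D|\le1\}}\mid X]\big|+\min\{|D|^2,|D|^\alpha\}\Big],\qquad D:=\frac{Y-X}{\eps}.
\end{align*}
The cost $\cT$ charges the conditional drift of the small displacements linearly, their size quadratically, and the large displacements at their $\dd_\alpha$-cost. For radii with $r:=\max\{\eps,\delta\}>0$ put
\[
\Delta_\alpha(\mu,\eps;\nu,\delta):=\frac{|\eps-\delta|}{r}+\cS_{\alpha,r}(\mu,\nu).
\]
We say that $\mu$ \emph{has room $r$} if $\Om$ contains every point within distance $11r$ of the support of $\mu$. This is automatic for $\Om=\R^d$.

\begin{thm}\label{thm:main}
Let $q\in[2,\infty)$, $\alpha\in[0,1]$, $\mu,\nu\in\mathcal M_1^q$, $\eps>0$ and $\delta\in[0,\eps]$. There is a constant $C_q$, depending only on $q$, such that the following holds.
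\begin{itemize}
\item[(i)] $\cS_{\alpha,\eps}(\mu,\nu)\le\max\{\cT_{\alpha,\eps}(\mu,\nu),\cT_{\alpha,\eps}(\nu,\mu)\}\le C_q\,\cS_{\alpha,\eps}(\mu,\nu)$.
\item[(ii)] $\HH_\alpha\big(\B_\eps(\mu),\B_\delta(\nu)\big)\le C_q\,\eps^\alpha\Delta_\alpha(\mu,\eps;\nu,\delta)$.
\item[(iii)] If $\mu$ and $\nu$ have room $\eps$, then
$\HH_\alpha\big(\B_\eps(\mu),\B_\delta(\nu)\big)\ge C_q^{-1}\eps^\alpha\Delta_\alpha(\mu,\eps;\nu,\delta)$.
\end{itemize}
\end{thm}

Some condition on the boundary is needed in (iii), since all balls coincide once $\eps$ exceeds the diameter of $\Om$. Balls of order one behave differently.

\begin{prop}\label{prop:one}
If $q=1$ and $\Om=\R^d$, then $\HH_1(\B_\eps(\mu),\B_\delta(\nu))=W_1(\mu,\nu)+|\eps-\delta|$.
\end{prop}

\begin{rem}
Let $\Om=\R^d$. Since $\Delta_\alpha$ does not involve $q$, all orders $q\ge2$ lead to equivalent distances. Moreover, $\Delta_0\le\Delta_1$ gives $\HH_0\le C_q^2\,\HH_1/\eps$. Hence two such balls that are close in $W_1$ are close in total variation, even if their centres are mutually singular. The threshold $q=2$ is sharp, see Remark~\ref{rem:sharp}.
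\end{rem}

\subsection{Characterization of the stability condition}
Consider the following property of a reference model at time $t$:
\begin{equation}\label{eq:L}\tag{L}
\text{$\eps_t$ and the maps $\omega\mapsto\widehat\PP_t(\omega)g$, $g\in\G_1$, are Lipschitz with a common constant.}
\end{equation}

\begin{cor}\label{cor:S}
Let $q\ge2$.
\begin{itemize}
\item[(i)] If $\eps_t$ is Lipschitz and $\widehat\PP_t$ is Lipschitz in $W_1$, then \eqref{eq:S} holds.
\item[(ii)] Let $0<\inf\eps_t\le\sup\eps_t=:\overline\eps<\infty$. Then \eqref{eq:L} implies \eqref{eq:S}, as well as \eqref{eq:S} with $\HH_0$ in place of $\HH_1$.
\item[(iii)] If in addition every $\widehat\PP_t(\omega)$ has room $\overline\eps$, then \eqref{eq:S} and \eqref{eq:L} are equivalent. They imply $W_1(\widehat\PP_t(\omega),\widehat\PP_t(\widetilde\omega))\le C(\varrho+\sqrt\varrho)$ for some $C$, where $\varrho=\varrho(\omega,\widetilde\omega)$.
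\item[(iv)] If $d=1$ and all $\widehat\PP_t(\omega)$ are supported in one bounded interval, then $\G_1$ may be replaced in \eqref{eq:L} by the call payoffs $x\mapsto(x-K)^+$, $K\in\R$.
\end{itemize}
\end{cor}

\begin{rem}
The exponent $\frac12$ in (iii) is attained. Let $\Om=\R$, let $\mu_\infty$ be uniform on $[0,1]$, and let $\mu_n$ be uniform on the midpoints of $n$ equal subintervals. Then $W_1(\mu_n,\mu_\infty)=1/(4n)$, while call prices differ by at most $1/(8n^2)$. Set $\widehat\PP_1(4^{-k}):=\mu_{2^k}$ for $k\ge0$ and interpolate by mixtures. Extend by $\mu_\infty$ for $\omega\le0$ and by $\mu_1$ for $\omega\ge1$. All call prices are Lipschitz in $\omega$ with a common constant, so \eqref{eq:S} holds for every constant positive radius and every $q\ge2$. But $W_1(\widehat\PP_1(\omega),\widehat\PP_1(0))=\sqrt\omega/4$ for $\omega=4^{-k}$. By Proposition~\ref{prop:one}, \eqref{eq:S} fails for $q=1$.
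\end{rem}

\begin{rem}
Let $q\ge2$, and let the growth exponent of the utility in \cite{NS} be $p\in\{0,1\}$. Then \eqref{eq:S} implies the remaining parts of \cite[Assumption~2.4]{NS}. Indeed, a compact-valued Hausdorff-continuous correspondence is continuous, and \eqref{eq:S} makes first moments grow at most linearly. Thus the dynamic programming principle \cite[Theorem~3.1]{NS} applies in cases (i) and (ii), whether or not $\Om$ is convex.

For example, the kernel regression forecast of \cite[Section~7]{NS} puts path-dependent weights on fixed atoms. It is Lipschitz in $W_1$, but in general not in $W_q$ for $q>1$, because moving mass $h$ between two atoms costs a multiple of $h^{1/q}$. It is used there with $q=1$. By (i), it can be used with every $q\ge2$.
\end{rem}

\section{Bounding the difference of two robust control problems}\label{sec:path}

Consider two reference models $(\widehat\PP_t,\eps_t)_t$ and $(\widehat\PP'_t,\eps'_t)_t$ with positive radii. Denote their ambiguity sets by $\fP,\fP'$ and their values by $\V,\V'$. If $\Psi$ takes values in $[0,1]$, then
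\begin{equation}\label{eq:values}
|\V-\V'|\le\sup_{\mathbf a\in\mathfrak A}|\V(\mathbf a)-\V'(\mathbf a)|\le\HH_0(\fP,\fP').
\end{equation}
We bound the right-hand side in terms of
\[
\Gamma_t:=\sup_{\PP\in\fP\cup\fP'}\E_\PP\Big[\Delta_0\big(\widehat\PP_t(\omega^t),\eps_t(\omega^t);\widehat\PP'_t(\omega^t),\eps'_t(\omega^t)\big)\Big],\qquad\omega^t:=(\omega_1,\dots,\omega_t).
\]

\begin{thm}\label{thm:path}
Let $q\ge2$. Then $\HH_0(\fP,\fP')\le C_q\sum_{t=0}^{T-1}\Gamma_t$. If $\Om=\R^d$, then also $\HH_0(\fP,\fP')\ge(5C_q)^{-1}\max_t\Gamma_t$.
\end{thm}

No continuity of the utility or of the kernels is assumed, and the one-step errors are added without being amplified.

\section{Comparison to existing literature and our contributions}\label{sec:lit}

Upper bounds on the Hausdorff distance between balls by the distance of the centres plus the difference of the radii appear in Pichler and Xu \cite{PX} and in the proof of \cite[Theorem~4.1]{NS}; see also \cite[Appendix~A]{REMK}. Wang and Blanchet \cite{WB} show that a positive radius makes robust value functions Lipschitz when the reference kernel is Lipschitz in $W_q$. Their argument encloses one ball in an enlargement of the other and estimates the sensitivity in the radius. These results are all sufficient conditions in the metric that defines the balls. Theorem~\ref{thm:main} replaces that metric by a weaker one and shows that no further weakening is possible. We are not aware of an earlier two-sided estimate for $q\geq2$.

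The closest geometric result is due to Gallou\"et, Natale and Todeschi \cite{GNT}. They show that optimizing a weighted difference of $W_2^2(\cdot,\mu)$ and $W_2^2(\cdot,\nu)$ is dual to a problem over strongly convex potentials, and equivalent to a barycentric transport problem. Their identity is exact, but it concerns the quadratic cost and a fixed multiplier. Our $\cT$ is also a weak transport cost in the sense of \cite{GRST}, and Theorem~\ref{thm:main}(i) is a duality of the kind developed there.

The proof of the upper bound in Theorem~\ref{thm:main} uses known tools. These are the duality of \cite{BM,GK}, a bound on the multiplier as in \cite{LR}, and the semiconvexity of $c$-transforms. The last of these gives the rate $N^{-2/d}$ for estimating a transport cost \cite{CRLVP,MNW}, and Kato and Wang \cite{KW} have determined how the corresponding rate for a single distance depends on the separation, up to logarithms. The lower bound in Theorem~\ref{thm:main}(iii), and the construction behind it, are our main contribution.

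The stability bound \cite[Theorem~5.1(1)]{NS} compares non-robust problems. It needs a H\"older utility and Lipschitz kernels, and its constant grows exponentially in $T$. Theorem~\ref{thm:path} shows that none of this is needed for bounded utilities once the radii are positive. Statistical guarantees for Wasserstein-robust problems are usually stated for a loss class of controlled complexity \cite{LM,LR}, or for a given Lipschitz Markov model, where parametric rates hold \cite{WMSBZ}. In the next section we estimate the ambiguity set itself, which covers all bounded control problems at once.

\section{Application: Learning the ambiguity set from data}\label{sec:app}

Let $\Om\supseteq[0,1]^d$ and $\eps\in(0,\frac18]$. For a probability measure $\mu$ on $[0,1]^d$, let $\fP_\mu$, $\V_\mu$ and $\V_\mu(\mathbf a)$ refer to the model with $\cP_t\equiv\B_\eps(\mu)$. The agent observes $N$ independent samples from the unknown $\mu$, with empirical measure $\mu_N$. The \emph{regret} of a control $\mathbf a$ is $\V_\mu-\V_\mu(\mathbf a)$. Put
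\[
n:=N\eps^d,\qquad s:=\min\{q,2\},\qquad\kappa:=\min\{s/d,1/2\}.
\]
Let $L_x:=\log(e+x)$ if $d=2s$, and $L_x:=1$ otherwise.

\begin{thm}\label{thm:learn}
There are $c,C>0$, depending only on $d$ and $q$, such that the following holds.
\begin{itemize}
\item[(i)] Let $q=1$ or $q\ge2$. For every $\mu$,
\[
\E\,\HH_0(\fP_{\mu_N},\fP_\mu)\le C\min\{1,Tn^{-\kappa}L_n\}.
\]
For every control problem with utility in $[0,1]$, a control that is optimal for $\fP_{\mu_N}$ has regret at most $2\HH_0(\fP_{\mu_N},\fP_\mu)$.
\item[(ii)] Let $q\ge1$. For all $N,T,\eps$ there is a control problem with finitely many actions and a Lipschitz utility in $[0,1]$ such that every data-driven control $\widehat{\mathbf a}$ satisfies
\[
\sup_\mu\E\big[\V_\mu-\V_\mu(\widehat{\mathbf a})\big]\ge c\min\big\{1,Tn^{-\min\{q/d,1/2\}}\big\}.
\]
\item[(iii)] Let $q\ge2$ and $\Om=\R^d$. Every set-valued estimator $\widehat\B$ satisfies
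\[
\sup_\mu\E\,\HH_0(\widehat\B,\B_\eps(\mu))\ge c\min\{1,n^{-\kappa}\}.
\]
\end{itemize}
\end{thm}

For $q\in\{1,2\}$ and $d\ne2q$, the bounds (i) and (ii) match in $N$, $\eps$ and $T$ simultaneously. If $d\ge5$, regret $\eta$ requires of the order of $(T/\eta)^{d/2}$ samples per cube of side $\eps$ for $q=2$, and $(T/\eta)^d$ for $q=1$.

\begin{rem}\label{rem:sharp}
Theorem~\ref{thm:main}(ii) fails for every $q\in[1,2)$. Otherwise the proof of Theorem~\ref{thm:learn}(i) would give the exponent $2/d$ for $d\ge5$, contradicting Theorem~\ref{thm:learn}(ii). We do not determine the distance between balls of order $q\in(1,2)$. We also leave open the logarithmic factor for $d=2s$, and the optimal dependence on $T$ when $q>2$ and $d\ge5$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:main}}
By scaling, we prove Theorem~\ref{thm:main} for $\eps=1$ and drop this index from $\cS$ and $\cT$. In its proof, $C$ denotes constants that depend only on $q$. We write
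\[
m(z):=\min\{|z|^2,|z|^\alpha\},\qquad J(u):=|u|^{q-2}u.
\]
A continuous function $g$ is $K$-semiconvex if and only if for every $x$ there is a \emph{subgradient} $\xi(x)$ with
\[
g(x+z)\ge g(x)+\xi(x)\cdot z-\tfrac K2|z|^2\quad\text{for all }z.
\]
Necessarily $|\xi|\le[g]_1$. Subgradients and optimizers are always selected in a Borel way.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $g\in\G_\alpha$ we have $g(x)-g(x+z)\le-\xi(x)\cdot z\one_{\{|z|\le1\}}+m(z)$ with $|\xi|\le1$. Integrating against a coupling gives $(\mu-\nu)g\le\cT_\alpha(\mu,\nu)$. This proves the first inequality.

For the second, let $\langle z\rangle:=\sqrt{1+|z|^2}$, $\tau(z):=z/\langle z\rangle$ and $\rho(z):=\langle z\rangle^\alpha-\langle z\rangle^{\alpha-2}=|z|^2\langle z\rangle^{\alpha-2}$. Then $|\tau(z)-z\one_{\{|z|\le1\}}|\le m(z)\le2\rho(z)$. Hence
\[
\tfrac14\cT_\alpha(\mu,\nu)\le\inf_{X\sim\mu,Y\sim\nu}\ \sup_v\E\big[v(X)\cdot\tau(D)+\rho(D)\big],
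\]
where $v$ ranges over continuous vector fields with $|v|\le1$. The set of couplings is convex and weakly compact, and the expectation is continuous and affine in each argument. So we may interchange the infimum and the supremum.

Fix $v$ and put $c_x(z):=v(x)\cdot\tau(z)+\rho(z)$. By Kantorovich duality \cite[Theorem~5.10]{Vil}, the infimum over couplings is the supremum of $\mu\varphi-\nu\psi$ over bounded continuous $\varphi,\psi$ with $\varphi(x)-\psi(y)\le c_x(y-x)$. For such a pair define
\[
g(y):=\sup_x\{\varphi(x)-c_x(y-x)\}.
\]
Then $\varphi\le g\le\psi$, because $c_x(0)=0$.

The gradients and the operator norms of the Hessians of $v(x)\cdot\tau$, $\langle\cdot\rangle^\alpha$ and $\langle\cdot\rangle^{\alpha-2}$ are bounded by absolute constants. The first and third of these functions are bounded by $1$, and $[\langle\cdot\rangle^\alpha]_\alpha\le1$. Thus $-c_x\in C\G_\alpha$. This class is stable under translations, adding constants and finite-valued suprema, so $g\in C\G_\alpha$. We conclude that $\mu\varphi-\nu\psi\le(\mu-\nu)g\le C\cS_\alpha(\mu,\nu)$.
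\end{proof}

We use the following duality \cite[Theorem~1]{BM}. If $f\in C(\Om)$ is $\nu$-integrable and $\eps>0$, then
\begin{equation}\label{eq:dual}
\sup_{P\in\B_\eps(\nu)}Pf=\min_{\lambda\ge0}\{\lambda\eps^q+\nu f_\lambda\},\qquad f_\lambda(x):=\sup_{y\in\Om}\{f(y)-\lambda|x-y|^q\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
If $P\in\B_1(\nu)$, then $\dd_\alpha(P,\nu)\le1$ and $\delta^qP+(1-\delta^q)\nu\in\B_\delta(\nu)$. Therefore
\begin{equation}\label{eq:radius}
\HH_\alpha(\B_1(\nu),\B_\delta(\nu))\le1-\delta^q\le q(1-\delta).
\end{equation}
By \eqref{eq:support}, part (i) and symmetry, it remains to show that for continuous $f$ with $[f]_\alpha\le1$,
\begin{equation}\label{eq:goal}
\sup_{P\in\B_1(\mu)}Pf-\sup_{P\in\B_1(\nu)}Pf\le C\,\cT_\alpha(\mu,\nu).
\end{equation}
Let $\lambda$ be optimal in \eqref{eq:dual} for $\B_1(\nu)$. The left-hand side of \eqref{eq:goal} is at most $(\mu-\nu)f_\lambda$, which vanishes if $\lambda=0$. So let $\lambda>0$. Since $f_\lambda\ge f$, we have $\lambda+\nu f\le\sup_{\B_1(\nu)}Pf\le\nu f+1$. Thus $R:=\lambda^{-1/(q-\alpha)}\ge1$, and $\lambda R^q=R^\alpha$.

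For $x\in\Om$, a point $y$ with $|y-x|>R$ gives a smaller value in \eqref{eq:dual} than $y=x$. So the supremum is attained at some $y$ with $|y-x|\le R$. Put $\xi(x):=\lambda qJ(x-y)$, so that $|\xi(x)|\le qR^{\alpha-1}\le q$. Let $x+z\in\Om$. If $|z|\le R$, Taylor's formula gives
\[
f_\lambda(x)-f_\lambda(x+z)\le\lambda\big(|x+z-y|^q-|x-y|^q\big)\le\xi(x)\cdot z+CR^{\alpha-2}|z|^2.
\]
For $1<|z|\le R$ this is at most $CR^{\alpha-1}|z|\le C|z|^\alpha$. If $|z|>R$, then $f_\lambda(x)-f_\lambda(x+z)\le f(y)-f(x+z)\le2|z|^\alpha$. In all cases
\[
f_\lambda(x)-f_\lambda(x+z)\le\xi(x)\cdot z\one_{\{|z|\le1\}}+Cm(z).
\]
Integrating against a coupling of $\mu$ and $\nu$ proves \eqref{eq:goal}.
\end{proof}

We turn to the lower bound. We say that $u\in\R^d$ \emph{supports} $g:\R^d\to\R$ at $x$ if
\begin{equation}\label{eq:supp}
g(x+z)\ge g(x)+\tfrac1q\big(|u|^q-|u-z|^q\big)\quad\text{for all }z\in\R^d.
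\end{equation}
The next lemma shows that a function is seen by the ball if its supporting vectors exhaust the budget.

\begin{lem}\label{lem:budget}
Let $\mu$ have room $1$ and let $\delta\in[0,1]$. Let $g$ be continuous with $[g]_\alpha<\infty$. Suppose that $u$ is a Borel field such that $u(x)$ supports $g$ at every $x$, $|u|\le11$, and $\mu(|u|\ge2)\ge\frac12$. Then
\[
(\mu-\nu)g+\tfrac1q(1-\delta^q)\le[g]_\alpha\,\HH_\alpha(\B_1(\mu),\B_\delta(\nu)).
\]
\end{lem}

\begin{proof}
We have $r:=\|u\|_{L^q(\mu)}\ge1$. Put $w:=u/r$ and $\lambda:=r^{q-1}/q\ge1/q$. By convexity, $|u-z|^q\le(1-\frac1r)|u|^q+\frac1r|u-rz|^q$. Hence \eqref{eq:supp} implies
\[
g(x+z)\ge g(x)+\lambda\big(|w(x)|^q-|w(x)-z|^q\big).
\]
Let $X\sim\mu$ and $Z:=X+w(X)$. Then $Z\in\Om$, and the law $P$ of $Z$ belongs to $\B_1(\mu)$. Take any $Q\in\B_\delta(\nu)$. By gluing, there are $Z'\sim Q$ and $Y\sim\nu$ with $\E|Z-Z'|^\alpha=\dd_\alpha(P,Q)$ and $\E|Z'-Y|^q\le\delta^q$. For $z:=Y+Z-Z'-X$ we have $w(X)-z=Z'-Y$, so
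\[
g(Y)+[g]_\alpha|Z-Z'|^\alpha\ge g(Y+Z-Z')\ge g(X)+\lambda\big(|w(X)|^q-|Z'-Y|^q\big).
\]
Take expectations, use $\E|w(X)|^q=1$, and minimize over $Q$.
\end{proof}

Next we construct the periodic functions that exhaust the budget. Let $\ell:=(2(q-1)10^{q-1})^{-1}$, and for $k\in\{0,1,2\}$ define
\[
\sigma_k(t):=10\sin\big(\ell t+\tfrac{k\pi}3\big),\qquad\phi_k(x):=\int_0^{x_1}J(\sigma_k(t))\,dt,\qquad E_k:=\{x\in\R^d:|\sigma_k(x_1)|<5\}.
\]
The function $\phi_k$ is periodic, hence bounded by $C$. It satisfies $|\nabla\phi_k(x)|=|\sigma_k(x_1)|^{q-1}\le10^{q-1}$. By the choice of $\ell$, both $\sigma_k$ and $\nabla\phi_k$ are $\frac12$-Lipschitz. The sets $E_0,E_1,E_2$ are disjoint, so any probability measure gives mass at most $\frac12$ to at least two of them.

\begin{lem}\label{lem:support}
\begin{itemize}
\item[(i)] The vector $\pm\sigma_k(x_1)e_1$ supports $\pm\phi_k$ at every $x$.
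\item[(ii)] If $g$ is $1$-semiconvex with subgradient $\xi$ at $x$ and $|\xi|\ge1$, then $J^{-1}(\xi)$ supports $g$ at $x$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Write $\sigma:=\pm\sigma_k$. The function $t\mapsto\pm\phi_k(x+te_1)+\frac1q|\sigma(x_1)-t|^q$ has derivative $J(\sigma(x_1+t))-J(\sigma(x_1)-t)$. As $\sigma$ is $\frac12$-Lipschitz and $J$ is increasing, this derivative has the sign of $t$. So the function is minimal at $t=0$. Since $|\sigma(x_1)e_1-z|\ge|\sigma(x_1)-z_1|$, we obtain \eqref{eq:supp}.

(ii) Let $u:=J^{-1}(\xi)$, so that $|u|\ge1$. Convexity of $t\mapsto t^{q/2}$ gives $|u-z|^q\ge|u|^q+\frac q2|u|^{q-2}(|z|^2-2u\cdot z)$. Hence $\frac1q(|u|^q-|u-z|^q)\le\xi\cdot z-\frac12|z|^2\le g(x+z)-g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Write $\HH:=\HH_\alpha(\B_1(\mu),\B_\delta(\nu))$.

\emph{Step 1: bounded test functions.} Let $g\in\G_0$. After adding a constant, $0\le g\le1$. Choose $i\ne j$ with $\mu(E_i),\mu(E_j)\le\frac12$. Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-3,3]$ and equals $1$ outside $(-5,5)$. Put $\chi_i(x):=\chi(\sigma_i(x_1))$ and $\chi_j:=1-\chi_i$. As $\chi_j$ vanishes outside $E_i$, it vanishes on $E_j$. Thus, for both $k\in\{i,j\}$, we have $\chi_k=0$ on $\{|\sigma_k|\le3\}$.

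Since $\chi_k\ge0$ has bounded first and second derivatives,
\begin{align*}
(\chi_kg)(x+z)&\ge\chi_k(x+z)\big(g(x)+\xi(x)\cdot z\big)-\tfrac12|z|^2\\
&\ge(\chi_kg)(x)+(g\nabla\chi_k+\chi_k\xi)(x)\cdot z-C|z|^2.
\end{align*}
So there is an absolute constant $c_0>0$ such that $c_0\chi_kg$ is $1$-Lipschitz and $\frac12$-semiconvex. Consider the four functions
\[
g_{k,\pm}:=\pm\phi_k+c_0\chi_kg,\qquad k\in\{i,j\}.
\]
They are $1$-semiconvex. They are also bounded and Lipschitz, so $[g_{k,\pm}]_\alpha\le C$. We find a supporting vector at each point $x$.
\begin{itemize}
\item If $|\sigma_k(x_1)|\le3$, then $\chi_kg\ge0=(\chi_kg)(x)$. By Lemma~\ref{lem:support}(i), $u(x):=\pm\sigma_k(x_1)e_1$ supports $g_{k,\pm}$ at $x$.
\item If $|\sigma_k(x_1)|>3$, then $g_{k,\pm}$ has a subgradient at $x$ whose norm lies between $3^{q-1}-1\ge2^{q-1}$ and $10^{q-1}+1\le11^{q-1}$. Lemma~\ref{lem:support}(ii) gives a supporting vector with $2\le|u(x)|\le11$.
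\end{itemize}
In particular $|u|\ge2$ outside $E_k$, so Lemma~\ref{lem:budget} applies to all four functions. Their sum is $2c_0g$. Adding the four inequalities gives
\begin{equation}\label{eq:bounded}
2c_0(\mu-\nu)g+\tfrac4q(1-\delta^q)\le C\HH\qquad\text{for all }g\in\G_0.
\end{equation}

\emph{Step 2: the radii.} Taking $g=0$ in \eqref{eq:bounded} gives $1-\delta\le C\HH$. By \eqref{eq:radius}, also $\HH_\alpha(\B_1(\mu),\B_1(\nu))\le C\HH$. We may therefore assume from now on that $\delta=1$. The roles of $\mu$ and $\nu$ are then symmetric, and it suffices to prove $(\mu-\nu)g\le C\HH$ for $g\in\G_\alpha$.

\emph{Step 3: unbounded test functions.} Let $g\in\G_\alpha$ and choose $k$ with $\nu(E_k)\le\frac12$. Put $F:=g+\phi_k$ and
\[
G(x):=\min_{u\in\R^d}\big\{F(x+u)+\tfrac1q|u|^q\big\},
\]
and let $u(x)$ be a minimizer. As an infimum of translates of $F$ plus constants, $G$ satisfies $[G]_1\le[F]_1\le C$ and $[G]_\alpha\le[F]_\alpha\le C$. Using $u(x)-z$ as a competitor at $x+z$, we get
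\begin{equation}\label{eq:G}
G(x+z)\le G(x)+\tfrac1q\big(|u(x)-z|^q-|u(x)|^q\big).
\end{equation}
That is, $u(x)$ supports $-G$ at $x$.

Since $g$ is $1$-Lipschitz, minimality gives $|J(u(x))+\nabla\phi_k(x+u(x))|\le1$. Hence $|u|\le11$. If $x\notin E_k$ and $|u(x)|<2$, then $|\sigma_k(x_1+u_1(x))|\ge4$, and so $|u(x)|^{q-1}\ge4^{q-1}-1\ge2^{q-1}$, a contradiction. Thus $|u|\ge2$ outside $E_k$. Lemma~\ref{lem:budget}, with $\mu$ and $\nu$ interchanged, yields
\[
(\mu-\nu)G=(\nu-\mu)(-G)\le C\HH.
\]

It remains to treat $g-G$. We have $G(x+z)\le G(x)-J(u(x))\cdot z+C|z|^2$. For $|z|\le1$ this follows from \eqref{eq:G} and Taylor's formula, and for $|z|>1$ from the Lipschitz bound. So $g-G$ is $C$-semiconvex and $C$-Lipschitz. It is bounded by $C$, because $0\le F-G\le11[F]_1$ and $\phi_k$ is bounded. Therefore $g-G\in C\G_0$, and \eqref{eq:bounded} gives $(\mu-\nu)(g-G)\le C\HH$. Adding the two estimates completes the proof.
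\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Mixtures are geodesics for $W_1$, so the distance from $P$ to $\B_\delta(\nu)$ is $(W_1(P,\nu)-\delta)^+$. It thus suffices to show that $\sup_{P\in\B_\eps(\mu)}W_1(P,\nu)=W_1(\mu,\nu)+\eps$. The inequality ``$\le$'' is the triangle inequality.

Let $f$ be $1$-Lipschitz, and put $f^R:=\max\{f,|\cdot|-R\}$, which is again $1$-Lipschitz. For $X\sim\mu$ and $h\in(0,1)$, the measure $P_h:=(1-h)\mu+h\operatorname{Law}(X+\eps e_1/h)$ lies in $\B_\eps(\mu)$, and $\liminf_{h\downarrow0}P_hf^R\ge\mu f^R+\eps$. So the supremum is at least $(\mu-\nu)f^R+\eps$. Let $R\to\infty$ and maximize over $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:S}]
The functions $rg(\cdot/r)$, $g\in\G_1$, are exactly the $1$-Lipschitz, $\frac1r$-semiconvex functions. Hence $r\cS_{1,r}\le W_1$, and Theorem~\ref{thm:main}(ii) gives (i); if both radii vanish, the bound is trivial. For $r$ in a compact subset of $(0,\infty)$, the same observation shows that $\cS_{1,r}$ is comparable to $\cS_{1,1}$. Together with $\cS_{0,r}\le\cS_{1,r}$ and Theorem~\ref{thm:main}, this proves (ii) and the equivalence in (iii).

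For any coupling, $\E|D|\le\E\min\{|D|^2,|D|\}+(\E\min\{|D|^2,|D|\})^{1/2}$. So $W_1\le\cT_{1,1}+\cT_{1,1}^{1/2}$, and Theorem~\ref{thm:main}(i) gives the last claim of (iii).

For (iv), note that call payoffs belong to $\G_1$. Conversely, every $g\in\G_1$ satisfies on $[-R,R]$
\[
g(x)=g(-R)+g'(-R+)(x+R)^++\int_{(-R,R)}(x-K)^+\,g''(dK).
\]
Here $|g'|\le1$ and $g''\ge-dK$, so $g''$ has total variation at most $2+4R$ on $(-R,R)$.
\end{proof}

\subsection{Proof of Section~\ref{sec:path}}
Theorem~\ref{thm:path} follows by inserting Theorem~\ref{thm:main}, with $\alpha=0$, into the next lemma.

\begin{lem}\label{lem:path}
Let $q\ge1$, and put $\gamma_t:=\sup_{\PP\in\fP\cup\fP'}\E_\PP[\HH_0(\cP_t(\omega^t),\cP'_t(\omega^t))]$. Then
\[
\tfrac15\max_t\gamma_t\le\HH_0(\fP,\fP')\le\sum_t\gamma_t.
\]
\end{lem}

\begin{proof}
We first address measurability. The graphs of $\cP_t$ and $\cP'_t$ are Borel, and $\dd_0$ is lower semicontinuous. By the minimax theorem and \eqref{eq:dual}, the $\dd_0$-distance from $P$ to $\B_\delta(\nu)$ is lower semicontinuous in $(P,\nu,\delta)$. By \cite[Propositions~7.47 and~7.50]{BS}, the function
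\[
e_t(\omega):=\sup_{P\in\cP_t(\omega)}\ \inf_{Q\in\cP_t'(\omega)}\dd_0(P,Q)
\]
is universally measurable, and both optimizations admit universally measurable $\eta$-optimal selectors for each $\eta>0$. For a given law of $\omega$, we make a selector Borel by replacing it with the reference kernel on a null set. Define $e'_t$ by interchanging the two models.

For path laws $\PP,\QQ$, let $\PP^t,\QQ^t$ be the laws of $\omega^t$. Comparing $\PP^{t+1}$ and $\QQ^{t+1}$ with $\PP^t\otimes\QQ_t$ gives
\begin{equation}\label{eq:chain}
\big|\dd_0(\PP^{t+1},\QQ^{t+1})-\E_\PP[\dd_0(\PP_t(\omega^t),\QQ_t(\omega^t))]\big|\le\dd_0(\PP^t,\QQ^t).
\end{equation}
Given $\PP\in\fP$, select $\QQ_t\in\cP'_t$ with $\dd_0(\PP_t,\QQ_t)\le e_t+\eta$ holding $\PP$-a.s. Then \eqref{eq:chain} yields $\dd_0(\PP,\QQ)\le\sum_t\gamma_t+T\eta$. By symmetry, the upper bound follows.

For the lower bound let $\HH:=\HH_0(\fP,\fP')$ and $\PP\in\fP$. Replace the kernel $\PP_t$ by an $\eta$-optimal selector for $e_t$, which does not change $\PP^t$. By \eqref{eq:chain}, every $\QQ\in\fP'$ is at distance at least $\frac12(\E_\PP[e_t]-\eta)$ from the resulting law. Hence $\E_\PP[e_t]\le2\HH$. Likewise $\E_\QQ[e'_t]\le2\HH$ for all $\QQ\in\fP'$. Approximating $\PP$ by such a $\QQ$ and using $0\le e_t'\le1$, we get $\E_\PP[e'_t]\le3\HH$. So $\E_\PP[\max\{e_t,e'_t\}]\le5\HH$, and the same holds on $\fP'$.
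\end{proof}

\subsection{Proofs of Section~\ref{sec:app}}
Constants may now depend on $d$ and $q$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(i)]
The statement on the regret follows from \eqref{eq:values}. Let $\mathcal F$ be the class of $\frac1\eps$-Lipschitz functions $[0,1]^d\to[0,1]$, which for $q\ge2$ are also required to be $\eps^{-2}$-semiconvex. Then
\[
\HH_0(\B_\eps(\mu_N),\B_\eps(\mu))\le C\sup_{g\in\mathcal F}|(\mu_N-\mu)g|.
\]
For $q\ge2$ this is Theorem~\ref{thm:main}(ii). For $q=1$ it follows from \eqref{eq:support} and \eqref{eq:dual}: if $0\le f\le1$, the optimal multiplier is at most $1/\eps$, so $f_\lambda\in\mathcal F$. By Lemma~\ref{lem:path}, it suffices to bound the expected supremum by $Cn^{-\kappa}L_n$.

Split $[0,1]^d$ into $K:=\lceil1/\eps\rceil^d$ equal cubes, and let $N_j$ be the number of samples in the $j$-th cube. After rescaling one cube to $[0,1]^d$, the members of $\mathcal F$ are $1$-Lipschitz, and $1$-semiconvex if $q\ge2$. The logarithm of their covering number in the uniform norm at scale $\eta$ is thus at most $C\eta^{-d/s}$. This is \cite{KT} for Lipschitz functions, and \cite{Bro} for bounded Lipschitz convex functions.

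Let $\zeta_i$ be independent uniform signs. Dudley's entropy bound (see \cite[Chapter~5]{Wai}) gives, for any $k\geq1$ points $x_i$ in one cube,
\[
\E\sup_{g\in\mathcal F}\Big|\sum_{i=1}^k\zeta_ig(x_i)\Big|\le C\Big(k^{1-\kappa}+\sqrt k\int_{k^{-\kappa}}^1\eta^{-d/(2s)}\,d\eta\Big)\le Ch(k),\qquad h(x):=x^{1-\kappa}L_x.
\]
The function $h$ is concave. By symmetrization and Jensen's inequality,
\[
\E\sup_{g\in\mathcal F}|(\mu_N-\mu)g|\le\frac CN\sum_j\E h(N_j)\le\frac{CK}Nh\Big(\frac NK\Big)\le Cn^{-\kappa}L_n,
\]
since $2^{-d}n\le N/K\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(ii) and (iii)]
Let $r\in(0,\eps]$. The grid $r\mathbb Z^d\cap([0,\frac12]\times[0,1]^{d-1})$ contains $M\ge r^{-d}/8$ disjoint pairs $\{x_j^+,x_j^-\}$ of points at distance $r$. For $0<\gamma\le\frac12\min\{1,\sqrt{M/N}\}$ and $\theta\in\{\pm1\}^M$ define
\[
\mu_\theta:=\frac12\delta_{e_1}+\sum_{j=1}^M\Big(\frac{1+\gamma\theta_j}{4M}\delta_{x_j^+}+\frac{1-\gamma\theta_j}{4M}\delta_{x_j^-}\Big).
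\]
Let $w(a,\theta)$ be the fraction of coordinates in which $a,\theta\in\{\pm1\}^M$ agree. Flipping one coordinate of $\theta$ gives a relative entropy of $\frac{\gamma}{2M}\log\frac{1+\gamma}{1-\gamma}\le2\gamma^2/M$. By Pinsker's inequality, the laws of the $N$ samples are then at total variation distance at most $\frac12$. Assouad's lemma \cite[Theorem~2.12]{Tsy} shows that every estimator $\widehat a$ satisfies
\begin{equation}\label{eq:assouad}
\max_\theta\E_\theta[1-w(\widehat a,\theta)]\ge\tfrac14.
\end{equation}

\emph{Part (ii).} Let $\gamma:=\frac12\min\{1,\sqrt{M/N},(\eps/r)^q/T\}$, and define $b$ and $\beta$ by
\[
b^q:=2\eps^q-\tfrac12(1-\gamma)r^q,\qquad\beta:=\frac{\gamma r^q}{2b^q}.
\]
Then $r\le\eps\le b\le\frac14$ and $T\beta\le\frac14$. The agent chooses $a\in\{\pm1\}^M$ at time $0$ and has no further choice. Put
\[
A_a:=\{(1-b)e_1\}\cup\{x_j^{-a_j}:j\le M\},\qquad\Psi(\omega,a):=1-\prod_{t=1}^T\one_{A_a}(\omega_t).
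\]
The distance to $A_a$ equals $b$ at $e_1$, equals $r$ at $x_j^{a_j}$, and vanishes at $x_j^{-a_j}$. So for $X\sim\mu_\theta$ and $w:=w(a,\theta)$,
\[
\E\dist(X,A_a)^q=\tfrac12b^q+\tfrac14r^q(1-\gamma+2\gamma w)=\eps^q+\beta wb^q.
\]
If $\E|X-Z|^q\le\eps^q$, then $\eps^q\ge\E\dist(X,A_a)^q-b^q\Pr(Z\notin A_a)$. Hence $\Pr(Z\notin A_a)\ge\beta w$. Equality is attained by leaving mass $\beta w$ at $e_1$ and moving all other mass to a nearest point of $A_a$. Therefore $\V_{\mu_\theta}(a)=1-(1-\beta w)^T$, and the regret of $a$ is
\[
(1-\beta w)^T-(1-\beta)^T\ge T\beta(1-w)(1-\beta)^{T-1}\ge\tfrac12T\beta(1-w).
\]
By \eqref{eq:assouad}, every data-driven control has expected regret at least $T\beta/8$ for some $\theta$. Moreover, $b^q\le2\eps^q$ gives
\[
T\beta\ge\tfrac18\min\Big\{1,\ T(r/\eps)^q\min\{1,(8Nr^d)^{-1/2}\}\Big\}.
\]
The choice $r=\eps$ yields $c\min\{1,Tn^{-1/2}\}$, which settles the case $n\le1$. If $n>1$, we may also choose $r=N^{-1/d}$, which yields $c\min\{1,Tn^{-q/d}\}$. We take the better of the two.

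To make $\Psi$ Lipschitz, replace $\one_{A_a}$ by $f_\eta:=(1-\dist(\cdot,A_a)/\eta)^+$. The value of $a$ becomes $1-(\sup_{P\in\B_\eps(\mu_\theta)}Pf_\eta)^T$. Since $f_\eta\downarrow\one_{A_a}$ and the ball is weakly compact, this converges to the previous value as $\eta\downarrow0$. There are finitely many pairs $(a,\theta)$, so for small $\eta$ the lower bound $T\beta/16$ remains valid.

\emph{Part (iii).} Let $\gamma:=\frac12\min\{1,\sqrt{M/N}\}$. Distinct atoms are at distance at least $r$, so
\[
\cT_{0,\eps}(\mu_a,\mu_\theta)\ge(r/\eps)^2\,\dd_0(\mu_a,\mu_\theta)=\tfrac12\gamma(r/\eps)^2\big(1-w(a,\theta)\big).
\]
By Theorem~\ref{thm:main}(i) and (iii), the same bound holds for $\HH_0(\B_\eps(\mu_a),\B_\eps(\mu_\theta))$, up to a constant. Given $\widehat\B$, let $\widehat a$ minimize $a\mapsto\HH_0(\widehat\B,\B_\eps(\mu_a))$. Then $\HH_0(\B_\eps(\mu_{\widehat a}),\B_\eps(\mu_\theta))\le2\HH_0(\widehat\B,\B_\eps(\mu_\theta))$, and \eqref{eq:assouad} bounds the risk from below by $c\gamma(r/\eps)^2$. The same two choices of $r$ give $c\min\{1,n^{-\kappa}\}$.
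\end{proof}

\end{document}
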